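# Communication Censoring Is Exactly as Powerful as a Random Timetable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication censoring lets a worker inspect its stochastic gradient and stay silent when the gradient is not worth sending. This paper shows that, under the standard dimension-free assumptions, the worst-case value of this freedom is exactly zero. Any censoring rule can be replaced by a random upload timetable, drawn before any data are seen, with the same communication budget and no larger worst-case error. Subject to a mild boundedness condition, the same holds for arbitrary protocols with nonlinear updates and unlimited messages: their minimax error equals that of randomized linear methods with predetermined coefficients. No constant factor is lost, and the minimax rate need not be known. As an application, we determine the optimal tradeoff between time and uploads for identically distributed workers, up to absolute constants, in the Polyak–Łojasiewicz and nonconvex cases.

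## I. Introduction

Consider a server and $M$ workers that jointly solve

$$
\min_{x\in\mathbb R^d}F(x):=\frac1M\sum_{m=1}^MF_m(x),\qquad F_m(x):=\mathbb E_{\xi_m}[f_m(x;\xi_m)],\tag{1}
$$

where only worker $m$ can sample $f_m$. Uploads are often the scarce resource, which suggests sending a gradient only when it is informative.

Li, Chen, Li, Wu and Ling [1] developed this idea into censored stochastic gradient descent (CSGD). They proved that it uploads less than SGD with the same small step-size, even when the workers are identical. Their comparison leaves a basic question open. Does the saving come from *looking at the gradient*, or could a worker do as well by skipping uploads blindly? We answer this question for every upload budget and every time horizon.

### A. Prior art

Data-dependent transmission is known to help in detection [2] and in scalar control [3]. In distributed learning it underlies lazily aggregated gradients (LAG) [4], CSGD [1], and later frameworks such as [5]. These works analyze particular triggers.

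Lower bounds for parallel stochastic optimization usually fix the communication pattern in advance. This is the case in the graph oracle model [6] and in the nearly tight bounds for intermittent communication [7], [8]. Tyurin's bounds for bandwidth-limited networks [9] are tight up to polylogarithmic factors, for zero-respecting algorithms whose sparsifiers ignore the data. Censoring is a real obstacle for such arguments. Their hard instances hide progress in rare samples, and a censoring worker simply reports those samples.

The closest predecessors of our main result concern other forms of adaptivity. The Smolyak–Bakhvalov theorem [10] says that linear nonadaptive methods are optimal for recovering linear functionals on convex symmetric classes. Drori and Taylor [11] use semidefinite duality to replace subspace searches by fixed steps in deterministic, single-machine convex minimization. Arjevani and Shamir [12] prove finite-sum lower bounds for oblivious methods. Recent work on gradient descent obtains the same improved exponent from adaptive and from random step-sizes [13]. We know of no exact equivalence that covers noise, distributed information and data-dependent communication.

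Our proofs use random rotations as in [14], [15], the Bernoulli oracle of [16], and a geometrically scaled chain in the spirit of [17]. Sequential stochastic lower bounds under Polyak–Łojasiewicz (PL) conditions appear in [18], [19], and we claim no novelty for the rates at $M=1$.

### B. Our contributions

The main observation is that the usual assumptions survive when many independent problems are placed side by side. A trigger must then serve all of them with a single decision, so it is no better than a decision made in advance. Duality turns this observation into one timetable that works for every problem.

**c1)** In any linear method, including CSGD and LAG, the trigger can be replaced by a data-independent random pattern with no loss in worst-case error (Theorem 1).

**c2)** General protocols, under a boundedness condition, have exactly the same minimax error as linear timetables (Theorem 2).

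**c3)** We find the optimal number of uploads as a function of the available time in the PL and nonconvex cases (Theorems 3 and 4). In particular, censoring cannot lower the order of the upload cost of linear speedup.

## II. Timetable development

### A. Protocols and timetables

**Instances.** An instance $I$ specifies the dimension, losses and sample distributions in (1). The functions $f_m(\cdot;\xi)$ and $F_m$ are continuously differentiable, $\mathbb E\nabla f_m=\nabla F_m$, and $F^*:=\inf F>-\infty$. The error $e_I(x)$ is either $F(x)-F^*$ or $\|\nabla F(x)\|^2$. The *worst-case error* of a method on a class $\mathcal F$ is the supremum over $I\in\mathcal F$ of the expected error of its output.

**Protocols.** There are $T$ time slots. At node $u=(m,t)$, worker $m$ chooses a point $x_u$, draws a fresh sample $\xi_u$, and observes $f_m(x_u;\xi_u)$ and $g_u:=\nabla f_m(x_u;\xi_u)$. It then decides whether to upload. An upload may contain everything the worker has observed, and the server relays it to everyone for free. At the final node $o=(0,T+1)$, the server outputs $x_o$.

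Every choice is an arbitrary measurable function of shared randomness and of what the party has seen, including who has stayed silent. The rules may depend on $d$.

**Patterns and budgets.** The *pattern* $\theta\subseteq[M]\times[T]$ records the uploads. It defines a partial order:

$$
(m,t)\prec(m',t')\iff t<t',\ \text{and either } m=m' \text{ or } m \text{ uploads in a slot of } [t,t').
$$

If $i\prec u$, we call $i$ an ancestor of $u$.

A *budget* $\mathcal B$ is a nonempty closed convex set of distributions on patterns. A method meets $\mathcal B$ if the law of its pattern lies in $\mathcal B$ on every instance of the class. One example is "at most $U$ uploads in expectation". Another, from [1], is "with probability at least $1-\delta$, no worker uploads twice within $D$ iterations".

**Plans and timetables.** A *plan* $\pi=(\theta,\alpha)$ consists of a pattern and real coefficients. It executes

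$$
x_u=\sum_{i\prec u}\alpha_{ui}\,g_i\quad\text{for every node }u,\text{ including }o.\tag{2}
$$

We denote its output by $\hat x_I(\pi,\xi)$, where $\xi$ collects all samples. A *timetable* is a compactly supported distribution $\nu$ on plans. It depends on neither the instance nor its dimension.

> **Algorithm 1: Distributed SGD with a timetable $\nu$**
> 1. Draw $(\theta,\alpha)\sim\nu$ and announce it.
> 2. For $t=1,\dots,T$, each worker $m$ forms $x_{(m,t)}$ by (2) and samples a gradient there. It uploads its gradients if $(m,t)\in\theta$.
> 3. The server outputs $x_o$ by (2).

Start CSGD at the origin with zero stored gradients, and count one slot per sample. Once its pattern is given, its iterates have the form (2). CSGD is therefore a data-dependent rule for selecting one of finitely many plans.

### B. Motivation: mixing instances

Let $I_1,\dots,I_q$ be instances with losses $f_m^j$, and let $w_j>0$ sum to one. Their *mixture* $\bigoplus_jw_jI_j$ lives on the product space and has losses

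$$
f_m(x^1,\dots,x^q;\xi)=\sum_jw_j\,f_m^j\big(x^j/\sqrt{w_j};\,\xi^j\big),\tag{3}
$$

with independent samples $\xi^j$. For a matrix $Q$ with orthonormal columns, the *embedding* $I^Q$ has losses $f_m(Q^\top x;\xi)$.

**Lemma 1 (Mixing).**

(a) *For every plan and every realization of the samples, the error on $\bigoplus_jw_jI_j$ is the $w$-average of the errors on the $I_j$. The error on $I^Q$ equals the error on $I$.*

(b) *Mixtures and embeddings preserve each of the following conditions, with the same constants:*

- *smoothness or convexity of $F$, of $F_m$, or of every $f_m(\cdot;\xi)$;*
- *the PL condition $2\mu(F-F^*)\le\|\nabla F\|^2$;*
- *the variance bounds $\mathbb E\|\nabla f_m-\nabla F_m\|^2\le G_m^2$;*
- *the initial bound $F(0)-F^*\le\Delta$;*
- *identical workers, or the bound $\frac1M\sum_m\|\nabla F_m-\nabla F\|^2\le\zeta^2$.*

*Mixtures also preserve strong convexity.*

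Against a fixed plan, a mixture acts like a randomly drawn instance. An adaptive method could try to identify a randomly drawn instance, but in a mixture all components are present together.

## III. Theoretical results

Fix $M$, $T$ and a budget $\mathcal B$. Proofs are in the appendices.

**Assumption 1 (Mixing).** The class $\mathcal F$ is closed under mixtures.

**Assumption 2 (Embedding and noise).**

1. The class $\mathcal F$ is closed under embeddings.
2. The initial error is bounded: $\bar e:=\sup_{I\in\mathcal F}e_I(0)<\infty$.
3. For some $s>0$, the class contains the pure-noise instance $Z$ on $\mathbb R$, given by $f_m(x;\xi)=s\xi x$ with a uniform sign $\xi$.

By Lemma 1, both assumptions hold for the PL and nonconvex classes of [1], given a bound on the initial gap and $G_m>0$.

**Theorem 1 (Replacing the trigger).** *Let Assumption 1 hold, and let $\Pi$ be a compact set of plans. Suppose a method executes a plan from $\Pi$, selected by any rule, which may depend on the instance and on all samples. If the method meets $\mathcal B$ and has worst-case error $V$, then some timetable supported on $\Pi$ meets $\mathcal B$ and has worst-case error at most $V$.*

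For CSGD, the new method has the same step-size, batch-sizes, messages and server update. Only the threshold test is replaced by a random pattern. The theorem also covers noiseless problems, and hence LAG.

Next we allow nonlinear computation. Call a protocol *tame* on $\mathcal F$ if, for every $\eta>0$, there is $\Lambda<\infty$ with the following property. On every instance of $\mathcal F$, with probability at least $1-\eta$, all nodes satisfy

$$
x_u=\sum_{i\prec u}b_{ui}g_i+r_u\quad\text{for some }|b_{ui}|\le\Lambda,\ \|r_u\|\le\Lambda.\tag{4}
$$

Taking $b=0$ covers every protocol whose iterates are uniformly bounded in probability, however they are computed. Taking $r=0$ covers CSGD and all timetables. None of our error bounds depends on $\Lambda$.

Let $\mathcal E_{\rm cens}(\mathcal F)$ be the infimum of the worst-case error over tame protocols that meet $\mathcal B$. Let $\mathcal E_{\rm tab}(\mathcal F)$ be the same infimum over timetables.

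**Theorem 2 (Replacing the protocol).** *Under Assumptions 1 and 2,*

$$
\mathcal E_{\rm cens}(\mathcal F)=\mathcal E_{\rm tab}(\mathcal F).
$$

**Remark 1.** Let $\mathcal F$ be any class satisfying parts 2 and 3 of Assumption 2, and let $\overline{\mathcal F}$ be its closure under mixtures and embeddings. Lemma 1(a) and Theorem 2 give

$$
\mathcal E_{\rm tab}(\mathcal F)=\mathcal E_{\rm tab}(\overline{\mathcal F})=\mathcal E_{\rm cens}(\overline{\mathcal F}).
$$

Thus adapting to the data helps on $\mathcal F$ exactly when $\overline{\mathcal F}$ is a strictly harder class.

In the rest of this section, all workers have the same loss and sample distribution. The objective is $L$-smooth, $F(0)-F^*\le\Delta$, and the gradient variance is at most $\sigma^2$, where $\sigma>0$. The letters $c$ and $C$ denote positive absolute constants.

### A. Polyak–Łojasiewicz case

**Theorem 3 (Time and uploads under PL).** *Assume also the PL condition, and take $e_I=F-F^*$. Let $\kappa:=L/\mu\ge C$ and $\epsilon\le\Delta/C$. Put*

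$$
S:=\frac{\kappa\sigma^2}{\mu\epsilon},\qquad T_0:=\kappa\log\frac\Delta\epsilon+\frac SM .
$$

(a) *Every tame protocol with worst-case error at most $\epsilon$ and at most $U$ expected uploads satisfies*

$$
T\ge cT_0\qquad\text{and}\qquad T(U+\kappa)\ge c\,\kappa S.
$$

(b) *If $T\ge CT_0$, a mini-batch timetable attains error $\epsilon$ with at most $1+C\kappa S/T$ uploads.*

The optimal number of uploads is therefore $\Theta(\kappa S/T)$ throughout the range $CT_0\le T\le cS/2$.

### B. Nonconvex case

**Theorem 4 (Time and uploads without PL).** *Take $e_I=\|\nabla F\|^2$, and let $R:=L\Delta/\epsilon\ge C$. Put $S:=R\sigma^2/\epsilon$ and $T_0:=R+S/M$.*

(a) *Every tame protocol with worst-case error at most $\epsilon$ and at most $U$ expected uploads satisfies*

$$
T\ge cT_0\qquad\text{and}\qquad T(U+R)\ge c\,RS.
$$

(b) *If $T\ge CT_0$, a mini-batch timetable attains error $\epsilon$ with at most $1+CRS/T$ uploads.*

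**Remark 2.** Linear speedup means $T=O(S/M)$. For large $M$, it requires $\Omega(M\kappa)$ uploads under PL and $\Omega(ML\Delta/\epsilon)$ uploads without PL. The latter is the cost of uncensored mini-batch SGD. These lower bounds also hold for heterogeneous classes that contain the identical-worker class. They are consistent with [1], where uploading once in $D$ iterations comes with a step-size of order at most $1/D$.

## IV. An example in which censoring wins

Assumption 1 cannot be dropped. Take the instance of Lemma 3 in Appendix D, with $k=K$ and $p\le1/M$, and consider only its embeddings. At the point $Q(\lambda_1,\dots,\lambda_{j-1},0,\dots,0)^\top$, the sampled gradient is zero with probability $1-p$. Otherwise it is $-\lambda_j/p$ times the $j$th column of $Q$.

Let every worker query this point and upload only a nonzero gradient. Each of the $2K$ columns is then found after at most $2/(Mp)$ slots and two uploads in expectation. With $T=O(K/(Mp))$ slots, and output zero if unfinished, this protocol has expected gap below $K\lambda^2/64$. It uses at most $4K$ expected uploads.

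By Lemmas 3 and 4, a timetable with the same time and error needs $\Omega(MK)$ uploads when $M$ is large. Censoring therefore wins by a factor of order $M$ on this class. Through Theorem 2, the same instance proves that it cannot win on the full class.

## V. Conclusions and discussions

On classes closed under mixing, a censoring rule has no worst-case advantage over a random timetable. For tame protocols with noisy gradients, nonlinear computation has none either. Lower bounds for all such protocols can thus be proved by studying linear methods with a fixed pattern.

These statements concern the expected error of one output at a fixed horizon, uniformly over dimensions. The general timetable is obtained nonconstructively, and Theorem 2 counts uploads rather than bits. Nothing here contradicts the savings observed on particular datasets in [1]. To prove an advantage over random timetables, however, one needs an instance-dependent guarantee, a different error criterion, or an assumption that mixing destroys, such as bounded dimension.

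## Appendix A. Supporting lemma

**Lemma 2 (Hiding).** *Fix an instance $J$ on $\mathbb R^d$ and $\gamma,\delta\in(0,1)$. Run any protocol on $J^Q$, where $Q\in\mathbb R^{d'\times d}$ is uniformly random with orthonormal columns. Write $g_i=Qh_i$ and $H_u:=\operatorname{span}\{h_i:i\prec u\}$. If $d'$ is large enough, then with probability at least $1-\delta$,*

$$
\operatorname{dist}(Q^\top r,H_u)\le\gamma\|r\|\quad\text{for all }u\text{ and all }r\in\operatorname{span}\big(\{x_u\}\cup\{g_i:i\prec u\}\big).\tag{5}
$$

*Proof.* Let $N=MT$. Condition on the samples and on the protocol's randomness.

**Step 1. Removing the information in silence.** For each pattern $\theta$, consider the run in which the upload decisions are forced to equal $\theta$. In that run, $x_u$ is a function of the observations at its ancestors. The actual run coincides with one of these $2^N$ forced runs. It therefore suffices to show that, for each fixed $\theta$ and $u$, the failure probability tends to zero as $d'\to\infty$.

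**Step 2. Revealing the rotation.** Let $Q$ be the first $d$ columns of a Haar orthogonal matrix $O$. Identify $\mathbb R^d$ with the first $d$ coordinates, and let $P$ project onto them.

Simulate only the ancestors of $u$, in time order, which is possible because $\prec$ is transitive. Each ancestor $i$ requires the products $O^\top x_i$ and $Oh_i$. Finish by computing $O^\top x_u$.

We use the standard conditioning property of Haar measure (see, e.g., [21]). After finitely many adaptively chosen products with $O$ and $O^\top$, the matrix is known on a subspace $Y$. Conditionally, it is a uniform isometry from $Y^\perp$ to $(OY)^\perp$.

Thus, whenever $x_i\notin OY$, computing $O^\top x_i$ adds to $Y$ a uniform unit vector $v_i\in Y^\perp$. There are at most $N+1$ such vectors. They are orthonormal and satisfy $\mathbb E\|Pv_i\|^2\le d/(d'-2N)$. By Markov's inequality, $\sum_i\|Pv_i\|^2\le\gamma^2/4$ with probability tending to one.

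**Step 3. Conclusion.** At the end, $Y=H_u+\operatorname{span}\{v_i\}$. For $r$ as in (5), write $O^\top r=h+v$ with $h\in H_u$ and $v\in\operatorname{span}\{v_i\}$. On the event above, $\|Pv\|\le\gamma\|v\|/2$, and so $\|r\|\ge\|v-Pv\|\ge\|v\|/2$. Since $Q^\top r=h+Pv$, (5) follows. ∎

## Appendix B. Proof of Lemma 1

At the point with blocks $\sqrt{w_j}\,y^j$, the gradient of (3) has blocks $\sqrt{w_j}\,\nabla f_m^j(y^j;\xi^j)$. Hence function values, optimal values, and all inner products among points and gradients are $w$-averages of the corresponding quantities for the $I_j$.

By induction on time in (2), block $j$ of each iterate is $\sqrt{w_j}$ times the iterate of the same plan on $I_j$. This proves (a) for mixtures. Identical workers clearly remain identical. Every other condition in (b) is a linear inequality among the averaged quantities, with smoothness written in squared form. It is therefore preserved.

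On $I^Q$, values are evaluated at $Q^\top x$, and gradients are multiplied by the isometry $Q$. A plan's iterates are thus $Q$ times its iterates on $I$. The claims for embeddings follow, using $\|Q^\top(x-x')\|\le\|x-x'\|$ for smoothness. ∎

## Appendix C. Proofs of Theorems 1 and 2

Let $\Pi$ be a compact set of plans. Let $\mathcal P$ be the set of distributions on $\Pi$ whose pattern law lies in $\mathcal B$. This set is convex and weakly compact. For $\tau>0$, define

$$
\phi_{I,\tau}(\pi):=\mathbb E_\xi\min\{e_I(\hat x_I(\pi,\xi)),\tau\}.
$$

The integrand is bounded and continuous in $\pi$, so $\phi_{I,\tau}$ is continuous.

**Step 1. Duality.** Suppose that, for all $I_1,\dots,I_q\in\mathcal F$, all probability vectors $w$ and all $\tau$,

$$
\min_{\nu\in\mathcal P}\int\phi\,d\nu\le V',\qquad\text{where }\phi:=\sum_jw_j\phi_{I_j,\tau}.\tag{6}
$$

We claim that one timetable in $\mathcal P$ then has worst-case error at most $V'$.

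The vectors $(\int\phi_{I_j,\tau}\,d\nu)_{j\le q}$, for $\nu\in\mathcal P$, form a compact convex set. If it missed $(-\infty,V']^q$, strict separation would produce a probability vector $w$ violating (6). Since $\phi_{I,\tau}$ increases with $\tau$, the closed sets

$$
\Big\{\nu\in\mathcal P:\int\phi_{I,\tau}\,d\nu\le V'\Big\},\qquad I\in\mathcal F,\ \tau>0,
$$

have the finite intersection property. By compactness, some $\nu$ belongs to all of them. Letting $\tau\to\infty$ proves the claim by monotone convergence.

It remains to prove (6). Fix $I_j$, $w$ and $\tau$, discard zero weights, and let $\delta\in(0,1)$.

**Step 2. Averaging out the samples.** Let $J_n$ be the mixture of $n$ copies of each $I_j$, where each copy has weight $w_j/n$. By Lemma 1(a), every plan satisfies

$$
e_{J_n}(\hat x_{J_n}(\pi,\xi))\ge\sum_jw_j\cdot\frac1n\sum_{l=1}^n\min\{e_{I_j}(\hat x_{I_j}(\pi,\xi^{j,l})),\tau\}.
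$$

For each $j$, the sample arrays $\xi^{j,l}$ are i.i.d. The law of large numbers holds uniformly for a bounded measurable family that is continuous in a compact metric parameter [22, Example 19.8]. So for large $n$, with probability at least $1-\delta$,

$$
e_{J_n}(\hat x_{J_n}(\pi,\xi))\ge\phi(\pi)-\delta\quad\text{for all }\pi\in\Pi\text{ simultaneously}.\tag{7}
$$

In particular, (7) applies to a plan chosen after seeing the samples.

**Step 3. Proof of Theorem 1.** Run the given method on $J_n\in\mathcal F$, and let $\nu\in\mathcal P$ be the law of the selected plan. By (7) and $\phi\le\tau$,

$$
\int\phi\,d\nu\le V+\delta+\delta\tau .
$$

Letting $\delta\to0$ gives (6) with $V'=V$. ∎

**Step 4. Extracting a plan from a general protocol.** Timetables are tame protocols, so $\mathcal E_{\rm cens}\le\mathcal E_{\rm tab}$. For the converse, take a tame protocol that meets $\mathcal B$ and has worst-case error $V<\infty$.

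Fix $\eta\in(0,1)$ and the corresponding $\Lambda$ in (4). Let $\Pi$ consist of all plans with

$$
|\alpha_{ui}|\le\Lambda+\frac{2\Lambda}{s\sqrt\eta}.
$$

This set does not depend on $I_j$, $w$, $\tau$ or $\delta$.

Let $J$ be the mixture of $J_n$, with weight $1-\eta$, and $n$ copies of $Z$, each with weight $\eta/n$. Wherever node $i$ queries $J$, the last $n$ coordinates of its gradient $h_i$ equal $s\sqrt{\eta/n}\,z_i$. Here the $z_i\in\{\pm1\}^n$ are independent and uniform. Their Gram matrix divided by $n$ converges to the identity. So for large $n$, in addition to (7), we have with probability at least $1-\delta$ that

$$
\Big\|\sum_ia_ih_i\Big\|\ge\tfrac12s\sqrt\eta\,\|a\|\quad\text{for all real vectors }a.\tag{8}
$$

Fix such an $n$, and consider the perturbed recursion on $J$:

$$
y_u=\sum_{i\prec u}\alpha_{ui}h_i+\varepsilon_u,\qquad\|\varepsilon_u\|\le\gamma\Lambda,\tag{9}
$$

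where $h_i$ is the sampled gradient at $y_i$. For fixed samples, $e_J(y_o)$ is continuous in $(\pi,\varepsilon)$, and hence uniformly continuous on compact sets. We can therefore choose $\gamma$ so small that, with probability at least $1-\delta$,

$$
e_J(y_o)\ge e_J(\hat x_J(\pi,\xi))-\delta\quad\text{for all }\pi\in\Pi\text{ and all perturbations in (9)}.\tag{10}
$$

Finally, choose $d'$ by Lemma 2, and run the protocol on the random instance $J^Q\in\mathcal F$. Let $E$ be the event that (4), (5), (7), (8) and (10) all hold. Then $\mathbb P(E^c)\le\eta+4\delta$.

On $E$, choose the least-norm $b$ in (4), and put $y_u:=Q^\top x_u$. The vector $r_u$ lies in the span appearing in (5). Write the orthogonal projection of $Q^\top r_u$ onto $H_u$ as $\sum_{i\prec u}a_{ui}h_i$. This projection has norm at most $\Lambda$, so (8) gives $|a_{ui}|\le2\Lambda/(s\sqrt\eta)$. By (5), the remainder has norm at most $\gamma\Lambda$.

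Thus the points $y_u$ satisfy (9) for the plan $\pi:=(\theta,b+a)\in\Pi$, where $\theta$ is the realized pattern. Off $E$, set $\pi:=(\theta,0)$.

**Step 5. Proof of Theorem 2.** Let $\nu$ be the law of $\pi$. Its pattern law is an average over $Q$ of elements of $\mathcal B$, so $\nu\in\mathcal P$. On $E$, inequalities (10) and (7) and Lemma 1(a) give

$$
e_{J^Q}(x_o)=e_J(y_o)\ge(1-\eta)\big(\phi(\pi)-\delta\big)-\delta .
$$

Off $E$, the plan outputs zero, so $\phi(\pi)\le\bar e$. Errors are nonnegative, and therefore

$$
\int\phi\,d\nu\le\frac{V+\delta}{1-\eta}+\delta+(\eta+4\delta)\bar e .
$$

Letting $\delta\to0$ proves (6) with $V'=V/(1-\eta)+\eta\bar e$. By Step 1, $\mathcal E_{\rm tab}\le V'$. Now let $\eta\to0$ and take the infimum over protocols. ∎

## Appendix D. Proofs of Theorems 3 and 4

Let $\operatorname{prog}(x)$ be the index of the last nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$.

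**Lemma 3 (Hard instance).** *There are absolute constants $L_0,C_0$ with the following property. Let $K\ge2$ and $k\ge1$ be integers, and let $\lambda>0$ and $p\in(0,1]$. Put*

$$
\lambda_j^2:=\lambda^2(1-1/K)^{j-1}\ge\lambda^24^{-(j-1)/K}.
$$

*There is a continuously differentiable loss $f(x;z)$ on $\mathbb R^{k+K}$, with $z\sim\mathrm{Bernoulli}(p)$ and mean $F$, such that:*

(a) *$F$ is $L_0$-smooth and PL with constant $1/(272K)$, with $F^*=0$ and $F(0)\le8K\lambda^2$;*

(b) *the gradient variance is at most $C_0\lambda^2(1-p)/p$;*

(c) *$\operatorname{prog}(\nabla f(x;z))\le\operatorname{prog}(x)+z$;*

(d) *if $\operatorname{prog}(x)<k$, then $F(x)\ge K\lambda_k^2/4$ and $\|\nabla F(x)\|^2\ge\lambda_k^2/16$.*

*Proof.* **Step 1. The objective.** Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Fix a smooth $\Phi:\mathbb R\to[1,7]$ with $0\le\Phi'\le1$, such that $\Phi'=1$ on $[-1,3]$ and $\Phi'=0$ outside $[-2,4]$. Define

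$$
\psi(t):=\int_1^t\big(v-\Phi'(v)\big)\,dv .
$$

Since $0\le1-\Phi'(t)\le|t-1|/2$, we have $\frac14(t-1)^2\le\psi(t)\le\frac34(t-1)^2$. Also $\psi(0)=\frac12$.

With $\ell:=k+K$, $t_j:=x_j/\lambda_j$ and $t_0:=1$, set

$$
F(x):=\sum_{j=1}^\ell\lambda_j^2\Big[\psi(t_j)+\big(1-\Gamma(t_{j-1})\big)\Phi(t_j)\Big].
$$

Every term is nonnegative, and all vanish at $t_1=\dots=t_\ell=1$. Also $F(0)\le8\sum_j\lambda_j^2\le8K\lambda^2$. The Hessian is tridiagonal, and its entries are bounded by an absolute constant because $\lambda_{j+1}\le\lambda_j$. This gives $L_0$.

**Step 2. The PL condition.** Differentiating,

$$
\partial_jF/\lambda_j=(t_j-1-\beta_j)+\big(1-\Gamma(t_{j-1})\Phi'(t_j)\big),
$$

where $\beta_j:=(1-1/K)\Gamma'(t_j)\Phi(t_{j+1})$ for $j<\ell$, and $\beta_\ell:=0$. The number $\beta_j$ is nonnegative and vanishes when $t_j\ge1$. Hence $|t_j-1-\beta_j|\ge|t_j-1|$, and

$$
\frac{|\partial_jF|}{\lambda_j}\ge|t_j-1|-1\ \text{ always},\qquad\frac{|\partial_jF|}{\lambda_j}\ge\frac{|t_j-1|}2\ \text{ if }t_{j-1}\ge\tfrac12.\tag{11}
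$$

Let $j$ be the first index with $t_j<\frac12$. By (11), each term $i\le j$ of $F$ is at most $3(\partial_iF)^2$. If there is no such $j$, this bound holds for all terms.

Otherwise, $|\partial_jF|\ge\lambda_j/4$, and each term $i>j$ is at most $\frac32(\partial_iF)^2+\frac{17}2\lambda_i^2$. Moreover,

$$
\sum_{i>j}\lambda_i^2\le(K-1)\lambda_j^2\le16(K-1)\|\nabla F\|^2 .
$$

In both cases $F\le136K\|\nabla F\|^2$, which completes (a).

If $\operatorname{prog}(x)<k$, then $j\le k$, so $\|\nabla F\|\ge\lambda_k/4$. Also $F(x)\ge\frac12\sum_{i=k}^{k+K-1}\lambda_i^2\ge K\lambda_k^2/4$. This proves (d).

**Step 3. The noise.** Write $x_{\ge j}:=(x_j,\dots,x_\ell)$, and define

$$
W(x):=-\sum_{j=1}^\ell\lambda_j\Gamma(t_{j-1})\,x_j\Big[1-\Gamma\big(2\|x_{\ge j}\|/\lambda_\ell\big)\Big],\qquad f(x;z):=F(x)+\Big(\frac zp-1\Big)W(x).
$$

Term $j$ of $W$ has nonzero gradient only if $t_{j-1}>\frac14$ and $\|x_{\ge j}\|<\lambda_\ell/4$. At most one $j$ satisfies both conditions, and the gradient of that term has norm $O(\lambda)$. This proves (b).

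If $x_{\ge j}=0$, direct differentiation gives $\partial_jF=\partial_jW=-\lambda_j\Gamma(t_{j-1})$. Hence $\partial_jf=-(z/p)\lambda_j\Gamma(t_{j-1})$. This vanishes if $z=0$ or $j\ge\operatorname{prog}(x)+2$, which proves (c). ∎

**Lemma 4 (Progress of a timetable).** *Run a timetable with at most $U$ expected uploads on any positive multiple of this loss. Put $\bar m:=\min\{M,1+2U/k\}$. If $k>T$, then $\operatorname{prog}(x_o)<k$ surely. If $p\le k/(2e^2T\bar m)$, then $\operatorname{prog}(x_o)<k$ with probability at least $\frac14$.*

*Proof.* By (2) and Lemma 3(c), $\operatorname{prog}(x_o)\ge k$ requires a chain $u_1\prec\dots\prec u_k\prec o$ whose $k$ samples all equal one. No such chain exists if $k>T$.

With probability at least $\frac12$, the pattern has $U'\le2U$ uploads. Fix such a pattern and count its chains. There are at most $\binom Tk$ choices of slots and at most $M^k$ choices of workers.

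The workers can also be specified through the uploads. Split a chain into maximal runs on one worker. For each run, mark that worker's first upload at or after the run's last slot. This upload precedes the next run. Each node therefore belongs to the owner of the earliest marked upload at or after its slot. So the slots and the marked set determine the chain, and the number of possible marked sets is at most

$$
\sum_{r\le k}\binom{U'}r\le\binom{U'+k}k\le\big(e(1+2U/k)\big)^k .
$$

There are thus at most $(e^2T\bar m/k)^k$ chains. The samples are independent of the pattern, so each chain is all ones with probability $p^k$. The union bound gives probability at most $2^{-k}\le\frac12$. ∎

By Theorem 2, it suffices to prove the lower bounds for timetables. We multiply the loss by $a:=L/L_0$, which makes its mean $L$-smooth.

**Proof of Theorem 3(a).** Let $K:=\lfloor\kappa/(272L_0)\rfloor\ge2$. The scaled objective has PL constant $a/(272K)\ge\mu$.

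First take $k=T+1$, $p=1$ and $\lambda^2=\Delta/(8Ka)$. Lemmas 3 and 4 give $\epsilon\ge\frac\Delta{32}4^{-T/K}$. Hence $T\ge c\kappa\log(\Delta/\epsilon)$, and also $T\ge K$.

Next take

$$
k=K,\qquad p=\frac K{2e^2T\bar m}\le1,\qquad\lambda^2=\min\Big\{\frac\Delta{8Ka},\frac{\sigma^2p}{C_0a^2}\Big\}.
$$

This instance lies in the class, and $\lambda_K^2\ge\lambda^2/4$. Lemmas 3 and 4 give

$$
\epsilon\ge\frac{aK\lambda^2}{64}=\min\Big\{\frac\Delta{512},\frac{K\sigma^2p}{64C_0a}\Big\}.
$$

Since $\epsilon<\Delta/512$, we obtain $T\bar m\ge c\kappa^2\sigma^2/(L\epsilon)=cS$. The bounds $\bar m\le M$ and $\bar m\le1+2U/K$ give the remaining claims. ∎

**Proof of Theorem 4(a).** Let $a^2\lambda^2=512\epsilon$ and $k=K=\lfloor a\Delta/(4096\epsilon)\rfloor\ge2$. The initial gap is at most $\Delta$. Every point with $\operatorname{prog}(x)<K$ has error at least $8\epsilon$.

Taking $p=1$ shows that $T\ge K\ge cR$. Taking $p=K/(2e^2T\bar m)$ gives every timetable expected error at least $2\epsilon$, so this instance must violate the variance bound. Thus $512C_0\epsilon/p>\sigma^2$, which gives $T\bar m\ge cS$. The claims follow as before. ∎

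**Proofs of Theorems 3(b) and 4(b).** We use the standard analysis of mini-batch SGD [20], [23]. A step of size $1/L$ with total batch-size $B$ satisfies

$$
\mathbb E[F(x^+)\mid x]\le F(x)-\frac1{2L}\|\nabla F(x)\|^2+\frac{\sigma^2}{2LB}.\tag{12}
$$

*PL case.* Let $m:=\lceil16S/T\rceil\le M$ and $P:=\lceil\log_4(\Delta/\epsilon)\rceil$. Run phases $i=P-1,\dots,0$, each of $\lceil3\kappa\rceil\le4\kappa$ steps. Phase $i$ uses $\lceil m2^{-i}\rceil$ workers, each with local batch-size $\lceil2^{-i}\sigma^2/(m\mu\epsilon)\rceil$.

Then $B\ge4^{-i}\sigma^2/(\mu\epsilon)$. By (12) and PL, the phase reduces the expected gap from at most $4^{i+1}\epsilon$ to at most

$$
e^{-3}4^{i+1}\epsilon+\tfrac124^i\epsilon\le4^i\epsilon .
$$

The total time is at most $4\kappa P+8S/m\le T$. The single-worker phases run on worker 1 and need one upload in total. The other phases exist only if $m\ge2$, and they use at most $16m\kappa\le32(m-1)\kappa\le512\kappa S/T$ uploads.

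*Nonconvex case.* Use $m:=\lceil20S/T\rceil\le M$ workers with local batch-size $\lceil2\sigma^2/(m\epsilon)\rceil$. Take $\lceil4R\rceil$ steps, and output the starting point of a uniformly chosen step. Summing (12) bounds the expected error by $2L\Delta/(4R)+\sigma^2/B\le\epsilon$.

The time is at most $5R+10S/m\le T$. One upload suffices if $m=1$. Otherwise the number of uploads is at most $5mR\le200RS/T$. ∎
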